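# The greedy bin merge of interaction-preserving discretization is asymptotically optimal, and the optimal merge takes near-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract** Interaction-preserving discretization (IPD) merges the $T$ micro bins of a dimension so as to minimize a description length. Nguyen, Müller, Vreeken and Böhm showed that their greedy merge is asymptotically a 2-approximation. Under a further assumption they obtained the factor $2-\epsilon$, where $\epsilon$ is the fraction of adjacent micro bins with low interaction distance. We prove, without that assumption, that the ratio is $1+O(1/\log T)$ on every input. This rate is tight for every fixed $\epsilon\in(0,1)$. More precisely, if $R\ge1$ adjacent pairs have a large distance, greedy loses $O(R\log(2T/R))$ bits. The worst-case loss is $(1+o(1))R\log(T/R)$ when $T/R\to\infty$ and $R=T^{1-o(1)}$. We also show that, given the large-distance pairs, an optimal merge can be computed with $O(T+R\log^4T)$ real arithmetic operations, where the known dynamic program takes $O(T^3)$.

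**Keywords** Discretization · Minimum description length · Greedy merging · Approximation ratio · Dynamic programming

## 1 Introduction

Many data mining methods need discrete input, and a discretization that looks at one dimension at a time can destroy the dependencies that they are meant to find. IPD (Nguyen et al. 2014) was designed to avoid this. It divides a dimension into $T$ micro bins and marks a *break point* wherever the distribution of the remaining dimensions changes markedly. It then merges micro bins into macro bins under a minimum description length (MDL) score.

Nguyen et al. give two merge strategies. IPD$_{opt}$ is exact and takes $O(T^3)$ time. IPD$_{gr}$ repeatedly makes the best merge of two adjacent bins. Their main guarantee is that IPD$_{gr}$ is asymptotically a $(2-\epsilon)$-approximation, provided that its output scores no worse than a single bin. With their default threshold, $\epsilon=1/3$ and the factor is $5/3$. They report a factor of about 1.1 in experiments, which leaves the true worst case open.

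To see how greedy can fail, consider a dimension in which long stretches without break points alternate with short bursts of them. Greedy turns each stretch and each burst into one bin. If the bursts have the right length, no further merge pays off. Yet merging many stretches and bursts at once would pay off, since it removes two cuts per burst instead of one. We show that this example is essentially the worst possible.

Our contributions are the following.

(a) For $R\ge1$ break points, IPD$_{gr}$ loses $O(R\log(2T/R))$ bits. Hence it is a $(1+O(1/\log T))$-approximation on all inputs (Theorems 1 and 3).

(b) The order of this loss is tight if $R\ge\log^2T$ and $\epsilon$ is bounded away from 0. Its leading constant is exactly 1 if $T/R\to\infty$ and $R=T^{1-o(1)}$ (Theorems 1 and 2).

(c) For fixed $\epsilon\in(0,1)$, greedy remains asymptotically optimal after the model-independent part of the score is removed. The worst-case ratio is then $1+\Theta(1/\log\log T)$ (Theorem 3).

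(d) Given the break points, an optimal merge can be found with $O(T+R\log^4T)$ operations (Theorem 5).

Section 2 fixes notation and Sect. 3 covers related work. We analyze the greedy merge in Sect. 4 and give the exact algorithm in Sect. 5. Sections 6 and 7 discuss the results and conclude. All proofs are in the Appendix.

## 2 General notions

Logarithms have base 2, and a term $0\cdot\log(\cdot)$ is read as 0. We fix one dimension with micro bins $1,\dots,T$, where $T\ge4$, and put $\lambda=\log T$. *Boundary* $x\in\{1,\dots,T-1\}$ separates micro bins $x$ and $x+1$. The input is the set $I$ of break points, that is, the boundaries with a large interaction distance. We write
$$R=|I|,\qquad \epsilon=1-\frac{R}{T-1},\qquad s=\log\frac{2T}{R}\quad(\text{for }R\ge1).$$
Thus $1<s\le\lambda+1$.

A *bin* $B=(u,v]$ consists of micro bins $u+1,\dots,v$ and has size $|B|=v-u$. Its *inner* boundaries are those with $u<x<v$. We write $I(B)$ for its inner break points and $r(B)=|I(B)|$. A discretization $dsc$ is a partition into bins, and its *cuts* are the boundaries between them. The $R+1$ bins obtained by cutting exactly at $I$ are called *runs*.

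Let $\log^*z=0$ on $[0,1]$ and $\log^*z=\log z+\log^*(\log z)$ for $z>1$. The universal code for integers has length $L_{\mathbb N}(z)=\log^*z+\gamma$, where $\gamma=\log 2.8654\approx1.519$. Put $\ell(0)=0$ and $\ell(r)=L_{\mathbb N}(r)$ for $r\ge1$. The practical score of Nguyen et al. (2014, Eq. 3) for a discretization with $k$ bins is
$$L(dsc)=L_{\mathbb N}(k)+\log\binom{T-1}{k-1}+\sum_{B}\Big[L_{\mathbb N}(|B|)+(|B|+1)\log\frac T{|B|}+\ell(r(B))+r(B)\log(|B|-1)+|B|\log|B|\Big].$$
With $h(z)=\log^*z-\log z=\log^*(\log z)$ for $z\ge1$, this becomes
$$L(dsc)=T\lambda+g(k)+\sum_B f(B),\tag{1}$$
where
$$g(k)=k(\lambda+\gamma)+L_{\mathbb N}(k)+\log\binom{T-1}{k-1},\qquad f(B)=h(|B|)+\ell(r(B))+r(B)\log(|B|-1).$$

Merging adjacent bins $A$ and $B$ when there are $k$ bins changes the score by $\Delta(A,B)-d(k)$. Here the *cost* and the *saving* are
$$\Delta(A,B)=f(A\cup B)-f(A)-f(B),$$
$$d(k)=g(k)-g(k-1)=\lambda+\gamma+\log^*k-\log^*(k-1)+\log\frac{T-k+1}{k-1}.$$
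IPD$_{gr}$ starts from the $T$ singletons. It merges an adjacent pair of least cost for as long as that cost is below $d(k)$. Ties may be broken arbitrarily.

We denote its output by $dsc^{gr}$ and a minimizer of (1) by $dsc^{opt}$. The *loss* of greedy is $L(dsc^{gr})-L(dsc^{opt})$.

Every set $I$ arises from data. Take a second dimension with values in $\{0,1\}$ that is constant on each micro bin and switches exactly at $I$. The interaction distance is then 1 on $I$ and 0 elsewhere.

## 3 Related work

### 3.1 MDL discretization

The closest results are Theorems 4–6 of Nguyen et al. (2014), which give the dynamic program and the two greedy bounds. The greedy bounds compare the output with a nearly finest or a coarsest discretization, and use $L(dsc^{opt})\ge T\log T$. We are not aware of a later improvement. Galbrun (2022) surveys the area.

For MDL histograms, Kontkanen and Myllymäki (2007) use a dynamic program of up to cubic cost. Boullé (2006) and Zelaya Mendizábal et al. (2023) optimize related criteria by fast greedy merging, whose quality they assess empirically. Restricting the possible locations of optimal cuts is a familiar step (Fayyad and Irani 1993; Kontkanen and Myllymäki 2007). Theorem 4(a) is a statement of this kind for the IPD score.

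### 3.2 Guarantees for greedy merging

Großwendt et al. (2019) prove that Ward's method is a constant-factor approximation for $k$-means on the line. Kartowsky and Tal (2017) show that greedy merging of channel outputs attains the optimal power law. Acharya et al. (2015) analyze a histogram algorithm that merges many pairs per round. These results concern other objectives and do not bound the loss under (1). Our upper bound uses the standard device of following a heavy path in a tree (Sleator and Tarjan 1983).

### 3.3 Exact segmentation

A penalty linear in the number of bins allows exact segmentation in quadratic time (Jackson et al. 2005). Killick et al. (2012, Theorem 3.3) show that a concave penalty can be replaced by a suitable linear one, but their search for it is not guaranteed to reach the optimum.

Dynamic programming over convex hulls handles all linear penalties at once (Pachter and Sturmfels 2004). Fernández-Baca and Slutzki (1994) solve such parametric problems on graphs of bounded tree-width by decomposing the graph. Our algorithm combines these known ideas. What we add is the structure of the IPD score that makes them exact and near-linear.

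## 4 Analyzing the greedy bin merge

### 4.1 Costs and savings

We begin with bounds for a single merge.

**Lemma 1** *Let $A,B$ be adjacent bins of sizes $a,b$, with $r_A,r_B$ inner break points and common boundary $x$.*

*(a) If $r_A=r_B=0$, then $\Delta(A,B)<\gamma$ for $x\notin I$, and $\Delta(A,B)\ge\gamma$ for $x\in I$.*

*(b) If $x\in I$, then $\Delta(A,B)\ge\max\{0,\min(r_A,r_B)-2\}$ and*
$$\Delta(A,B)\le6+\log(a+b-1)+r_A\log\frac{a+b-1}{a-1}+r_B\log\frac{a+b-1}{b-1}.\tag{2}$$

**Lemma 2** *(a) For $2\le k\le T$ we have $\gamma<d(k)\le\lambda+4+\log\frac T{k-1}$.*

*(b) If some discretization with $k$ bins has no two adjacent singletons, then $d(j)\ge\max\{\lambda,\ \lambda-1+\log\frac T{j-1}\}$ for $2\le j\le k$.*

*(c) The function $g$ is concave on $\{1,\dots,T\}$.*

These bounds determine how greedy starts and how it ends.

**Lemma 3** *IPD$_{gr}$ first merges across all boundaries outside $I$, and so reaches the partition into runs. Its output has no two adjacent singletons, and all its adjacent pairs have cost at least $\lambda$. If $R=0$, the output is optimal.*

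### 4.2 The upper bound

**Theorem 1** *For all $T\ge4$, all $I$ with $R\ge1$, and any tie-breaking,*
$$L(dsc^{gr})-L(dsc^{opt})\le R\Big(s+4\log s+\frac{10s^2}{\lambda}+28\Big)\le48Rs\le51\,T.$$

The difficulty is that a bin may grow large through many merges, each of which is cheap. We therefore use the choice that greedy makes, as well as its stopping rule. When a bin absorbs a neighbor, this costs no more than merging that neighbor with the next bin beyond it. This replaces the history of the algorithm by local terms, which we charge to the cuts and bins of $dsc^{opt}$.

### 4.3 The lower bound

The alternating example of Sect. 1 shows that Theorem 1 is tight.

**Theorem 2** *There are absolute constants $c,c'>0$ such that the following holds for all sufficiently large $T$ and all $R$ with $\lambda^2\le R\le T-1$.*

*(a) For some $I$ of size $R$, the loss is at least $Rs-c'R\big(\log(2s)+s^2/\lambda\big)$ under every tie-breaking.*

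*(b) Let $0<\eta<1$. If $\epsilon\ge\eta$ and $T$ is sufficiently large in terms of $\eta$, then for some $I$ of size $R$ the loss is at least $c\,\eta Rs$ under every tie-breaking.*

If $s\to\infty$ and $s=o(\lambda)$, Theorems 1 and 2(a) show that the worst-case loss is $(1+o(1))R\log(T/R)$.

### 4.4 The approximation ratio

Let $\alpha(T,R)$ be the largest value of $L(dsc^{gr})/L(dsc^{opt})$ over all $I$ of size $R$ and all tie-breakings. The term $T\lambda$ in (1) is the same for all discretizations, and it pulls this ratio towards 1. We therefore also consider $\alpha'(T,R)$, defined in the same way for the reduced score $L-T\lambda$.

**Theorem 3** *For all $T\ge4$ and all $R$, we have $\alpha(T,R)\le1+51/\log T$. If $\delta\in(0,1)$ is fixed, $R=\lfloor\delta(T-1)\rfloor$ and $T\to\infty$, then*
$$\alpha(T,R)=1+\Theta\Big(\frac1{\log T}\Big),\qquad\alpha'(T,R)=1+\Theta\Big(\frac1{\log\log T}\Big),$$
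*with constants depending on $\delta$. Moreover, every limit point of $(\alpha(T,R)-1)\log T$ equals $\delta\log\frac1\delta+O\big(\delta\log\log\frac4\delta\big)$, with an absolute constant.*

Here $\delta$ corresponds to $1-\epsilon$. At the default threshold of IPD, the asymptotic factor thus drops from $5/3$ to 1.

## 5 Finding the optimal bin merge

### 5.1 Structure of optimal discretizations

**Theorem 4** *In every optimal discretization, (a) each cut is at distance less than 512 from a break point, and (b) each bin has at most $4\lambda+14$ inner break points.*

Let $0=v_0<v_1<\dots<v_M=T$ list 0, $T$ and the boundaries allowed by (a). Then $M\le1023R+1$. A bin with $r$ inner break points has at most $1023r+1022$ of these candidates as inner boundaries. By (b), every bin $(v_i,v_j]$ of an optimum therefore satisfies
$$j-i\le W:=\lceil1023(4\lambda+15)\rceil.$$
We call a discretization *admissible* if all its bins have this form.

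### 5.2 Algorithm

Represent a discretization by the point $(k,\sum_Bf(B))$. The *lower hull* of a finite set $X\subset\mathbb R^2$ is the vertex set of the region $\mathrm{conv}(X)+\{0\}\times[0,\infty)$. Since $g$ is concave, it suffices to know the lower hull of the admissible points.

We compute it with matrices whose entries are finite point sets, using union as addition and the Minkowski sum as multiplication. For $1\le i\le M$, let $H_i$ have rows and columns $0,\dots,W-1$ and entries
$$H_i[u,u+1]=\{(0,0)\}\quad(u\le W-2),\qquad H_i[u,0]=\big\{\big(1,f((v_{i-1-u},v_i])\big)\big\}\quad(u\le i-1).$$
All other entries are empty.

**Algorithm 1**

1. If $R=0$, return the single bin.
2. Compute $v_0,\dots,v_M$ and $H_1,\dots,H_M$.
3. Compute $H_1\cdots H_M$ along a balanced binary tree. After each multiplication, replace every entry by its lower hull.
4. Among the points $(k,y)$ in entry $[0,0]$, choose one that minimizes $g(k)+y$, and trace back its discretization.

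### 5.3 Complexity analysis

As in the $O(T^3)$ bound for IPD$_{opt}$, we count real arithmetic operations, comparisons and logarithms at unit cost.

**Theorem 5** *Given $I$, Algorithm 1 returns an optimal discretization using $O(T+R\log^4T)$ operations.*

For $n$ objects, IPD takes $T=\sqrt n$. The cost of exact merging per dimension then falls from $O(n^{1.5})$ to $O(n^{0.5}\log^4n)$. The cost of computing the interaction distances is unchanged.

## 6 Discussion

Like the bounds of Nguyen et al., our improvements are asymptotic. We have not tuned the constants. They are too large to give useful guarantees or speed-ups at the values of $T$ in their experiments, and we report no experiments of our own. The results concern the practical score only. As they depend on the data only through $I$, they hold for any interaction distance.

Some cases remain open. We have no matching lower bound when $\epsilon\to0$ or $R<\log^2T$. When $T/R$ is bounded, or is a fixed power of $T$, we do not determine the leading constant of the loss.

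## 7 Conclusion

The greedy merge of IPD is a $(1+O(1/\log T))$-approximation on every input, and this rate is tight for every fixed $\epsilon\in(0,1)$. Once the break points are known, the remaining loss can be removed in near-linear time.

## 8 Appendix

### 8.1 Elementary facts

**(F1)** *The function $\log^*$ is nondecreasing and 1.77-Lipschitz, and it is 1-Lipschitz on $[4,\infty)$.*

It is continuous, and away from isolated points its derivative satisfies $D(u)=(1+D(\log u))/(u\ln2)$ for $u>1$. So $D\le1.443$ on $(1,2)$ and $D\le1.77$ on $(2,4)$. By induction, $D\le2.77/(4\ln2)<1$ beyond 4.

**(F2)** *We have $\log^*u\le u$. Hence $h(z)\le\log z$, $h(z)\le2\log(1+\log z)$ and $\ell(r)\le\min\{r+\gamma,3r\}$.*

The first claim is clear on $[0,2]$. On $[2,4]$ we have $\log^*u\le\log u+1\le u$, and beyond 4 we use (F1). The second bound on $h$ follows from $\log^*u=\log u+h(u)\le2\log u$ for $u\ge1$.

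**(F3)** *For $z'\ge z\ge1$, we have $\log^*z'-\log^*z\le2.77\log(z'/z)$.*

Indeed, (F1) gives $h(z')-h(z)\le1.77\log(z'/z)$.

**(F4)** *For positive integers $a,b$, we have $h(a+b)<h(a)+h(b)+\gamma$.*

It suffices to show $h(2z)-h(z)<\gamma$ for $z=\max(a,b)$. For $z=1,2,3,4$ the values are $0$, $1$, $1.16$ and $1.25$, to two decimals. For $z\ge5$, (F3) gives the bound $2.77\log(1+1/\log z)<1.44$.

**(F5)** *If $x_i,y_i\ge0$, $\sum x_i\le X$ and $\sum y_i\le Y$, then $\sum x_i\log(1+y_i/x_i)\le X\log(1+Y/X)$.*

This follows from the log-sum inequality (Cover and Thomas 2006), since $x\log(1+y/x)$ is nondecreasing in both variables.

### 8.2 Proofs of Lemmas 1–3

*Proof (Lemma 1)* The case $x\notin I$ of (a) is (F4). For $x\in I$,
$$\begin{aligned}\Delta(A,B)={}&[h(a+b)-h(a)-h(b)]+[\ell(r_A+r_B+1)-\ell(r_A)-\ell(r_B)]\\&+\log(a+b-1)+r_A\log\frac{a+b-1}{a-1}+r_B\log\frac{a+b-1}{b-1}.\end{aligned}$$
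By (F2) and (F4), the first bracket lies between $-\log(a+b-1)$ and $\gamma$. If $r_A=r_B=0$, the second bracket equals $\gamma$, which completes (a). Otherwise it is at most $2.77\log3<4.4$ by (F3). This gives (2).

Let $\rho=\min(r_A,r_B)$. The second bracket is at least $-\ell(\rho)$. The last two terms sum to at least $2\rho$, because $(a+b-1)^2\ge4(a-1)(b-1)$. So $\Delta\ge2\rho-\ell(\rho)$. This is nonnegative for $\rho\le1$, and at least $\rho-\gamma$ for $\rho\ge2$. □

*Proof (Lemma 2)* Part (a) follows from the formula for $d$ and (F1).

In (b) we have $T\ge k+\lfloor k/2\rfloor$, so $j\le k\le(2T+1)/3$. Hence $\frac{T-j+1}{j-1}\ge\max\{\frac12,\frac T{3(j-1)}\}$, which gives both bounds.

For (c), let $2\le k<T$. Then
$$d(k)-d(k+1)\ge\log\frac k{k-1}+[h(k)-h(k-1)]-[h(k+1)-h(k)].$$
For $k\ge16$ the right side is nonnegative, since $h(k+1)-h(k)\le\log\frac{k+1}k$ by (F1). The same holds for $k=3$ and $5\le k\le15$, since $h$ is concave on $[2,4]$ and on $[4,16]$. For $k=2$ it exceeds $1-0.67$, and for $k=4$ it exceeds $0.41+0.33-0.50$. □

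*Proof (Lemma 3)* Suppose that no bin has an inner break point and that some cut lies outside $I$. By Lemmas 1(a) and 2(a), every cheapest merge crosses such a cut and lowers the score. The first claim follows by induction. If $R=0$, the same lemmas show that every discretization with a cut can be improved, so the single bin is optimal.

Two adjacent singletons have cost at most $\gamma<d(k)$, so the output has no such pair. At termination every cost is at least $d(k)$, which is at least $\lambda$ by Lemma 2(b). □

### 8.3 Proof of Theorem 1

*Proof (Theorem 1)* Follow greedy from the partition into runs. Let $dsc^\circ$ be the first discretization in which all adjacent pairs have cost at least $\lambda$. It exists by Lemma 3, and $L(dsc^{gr})\le L(dsc^\circ)$. Every merge between the runs and $dsc^\circ$ crosses a break point and costs less than $\lambda$. Let $dsc^\circ$ have $\kappa\le R$ cuts, and let $dsc^{opt}$ have $\kappa^*$ cuts.

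**Step 1: decomposition into pieces.** Call a bin $F$ of $dsc^\circ$ *light* if $r(F)\le2\lambda$, and *heavy* otherwise. Each light bin is a *piece*.

For a heavy bin $F$, descend its merge tree until a run $A_0$ is reached, always entering a child with at least as many inner break points as its sibling. Thus $F=A_t$, where $A_i$ is formed by merging $A_{i-1}$ with a bin $B_i$ satisfying $r(B_i)\le r(A_{i-1})$. Lemma 1(b) gives $r(B_i)<\lambda+2\le2\lambda$. The pieces of $F$ are $A_0,B_1,\dots,B_t$, and
$$f(F)=f(A_0)+\sum_if(B_i)+\sum_i\Delta(A_{i-1},B_i).$$

The pieces partition the micro bins, and each has at most $2\lambda$ inner break points. The boundaries between pieces are called *joints*. They are all break points, so there are at most $R+1\le2R$ pieces.

To each joint $e$ we assign a suffix $U_e$ of the piece on its left and a prefix $V_e$ of the piece on its right, as follows. Suppose that $B_i$ is neither the leftmost nor the rightmost piece of $F$. The next piece on its side away from $A_0$ is some $B_j$ with $j>i$. When $B_i$ is absorbed, the current bin $C$ next to it on that side is contained in $B_j$, because bins only grow. By the greedy choice,
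$$\Delta(A_{i-1},B_i)\le\min\{\lambda,\Delta(B_i,C)\}.$$
We assign $B_i$ and $C$ to the joint between $B_i$ and $B_j$. Different $i$ use different joints. To all remaining joints we assign the two whole pieces.

Put $t_e=\min\{\lambda,\Delta(U_e,V_e)\}$. By Lemma 1(b), $t_e\ge0$. A cut $e$ between two light bins has $t_e=\lambda$. For each heavy $F$, at most two absorptions and two adjacent cuts remain unaccounted for. At a price of $\lambda$ each, they total at most $4\lambda\le2r(F)$. Hence
$$\lambda\kappa+\sum_{F\in dsc^\circ}f(F)\le2R+\sum_{\text{pieces }Q}f(Q)+\sum_{\text{joints }e}t_e.\tag{3}$$

**Step 2: paid and unpaid joints.** For $x\in I$, let $o(x)=|O|-1$ if $x$ is an inner boundary of a bin $O$ of $dsc^{opt}$. Let $o(x)=1$ if $x$ is a cut of $dsc^{opt}$. Then
$$\sum_{x\in I}\log o(x)\le\sum_{O\in dsc^{opt}}f(O).\tag{4}$$

For $Q=(u,v]$, let $\mathrm{mid}(Q)=(u+v)/2$. The *zone* of the joint $e$ between consecutive pieces $Q$ and $Q'$ is the interval $[\mathrm{mid}(Q),\mathrm{mid}(Q'))$. It contains $e$, and different zones are disjoint.

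Call $e$ *paid* if its zone contains a cut of $dsc^{opt}$. In that case we mark one such cut and use $t_e\le\lambda$.

If $e$ is unpaid, all boundaries in its zone are inner boundaries of one bin $O$ of $dsc^{opt}$. This bin has $|O|\ge2$ and $|O|\ge(|Q|+|Q'|)/2$. Therefore
$$|Q|+|Q'|\le4\,o(x)\quad\text{for every break point }x\text{ in the zone of }e.\tag{5}$$
We bound $t_e$ by (2) and distribute that bound over break points:

- The joint $e$ is charged $6+\log(|U_e|+|V_e|-1)$. By (5), this is at most $8+\log o(e)$.
- Each $x\in I(U_e)$ is charged $\log\frac{|Q|+|Q'|}{|U_e|-1}$.
- Each $x\in I(V_e)$ is charged $\log\frac{|Q|+|Q'|}{|V_e|-1}$.

In addition, every inner break point of a piece $Q$ gets an *own* charge of $\log|Q|$. The own charges cover $f(Q)$ except for $h(|Q|)+\ell(r(Q))$.

**Step 3: the charges in one piece.** Fix a piece $Q$ with $r=r(Q)\ge1$. Let $w=w_Q$ be the total size of $Q$ and its neighboring pieces. Let $j=j_Q$ be the number of cuts of $dsc^{opt}$ among the inner boundaries of $Q$.

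For $x\in I(Q)$, the *near* end of $Q$ is the left end if $x<\mathrm{mid}(Q)$, and the right end otherwise. The other end is the *far* end. If the near end is a joint, then $x$ lies in its zone.

Suppose that $x$ is charged from the far end. The prefix or suffix $Y$ of $Q$ assigned to that joint has $x$ as an inner boundary. So $|Y|\ge2$ and $|Y|>|Q|/2$, which gives $|Y|-1\ge|Q|/4$. The far charge is thus at most $\log(4w/|Q|)$. In all cases, the own and far charges of $x$ sum to at most $\log(4w)$.

Now partition $I(Q)$ into at most $2j+3$ cells:

- the points with a near charge from the left;
- the points with a near charge from the right;
- one singleton for each remaining point that is a cut of $dsc^{opt}$;
- the other points, grouped by their bin of $dsc^{opt}$.

For $x$ in a cell $Z$, the near charge is at most $\log(4o(x)/|Z|)$. For the first two cells this follows from (5), since $Z\subseteq I(Y)$ for the relevant prefix or suffix $Y$, and so $|Z|\le|Y|-1$. In the other cells the near charge is zero and $|Z|\le o(x)$.

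By concavity of the logarithm, the total charge on $I(Q)$ is at most
$$\sum_{x\in I(Q)}\log o(x)+\sum_Z|Z|\log\frac{16w}{|Z|}\le\sum_{x\in I(Q)}\log o(x)+r\log\frac{16w(2j+3)}r.$$
Write $y^+=\max(y,0)$. We have $\log(2j+3)\le3+(j-2)^+/2$ and $r\le2\lambda$. So the total charge on $I(Q)$ is at most
$$\sum_{x\in I(Q)}\log o(x)+r\log\frac wr+7r+\lambda(j-2)^+.\tag{6}$$

**Step 4: summing over pieces.** The inner boundaries of a piece meet at most two zones, so at most two of them are marked. Therefore
$$\#\{\text{paid joints}\}+\sum_Q(j_Q-2)^+\le\kappa^*.$$
Since $\sum_Qw_Q\le3T$, (F5) gives $\sum_Qr(Q)\log(w_Q/r(Q))\le R(s+1)$. The terms $7r(Q)$, the terms $\ell(r(Q))\le3r(Q)$, and the 8 per unpaid joint total at most $10R$.

By (F2) and $\log y\le y$, we have $h(z)\le2\log s+2(1+\log z)/s$. There are at most $2R$ pieces, so (F5) gives $\sum_Q\log|Q|\le2Rs$. Hence $\sum_Qh(|Q|)\le4R\log s+8R$.

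Combining these bounds with (3), (4) and (6) yields
$$\lambda\kappa+\sum_{F\in dsc^\circ}f(F)\le\lambda\kappa^*+\sum_{O\in dsc^{opt}}f(O)+R(s+4\log s+21).\tag{7}$$

**Step 5: the nonlinear part of $g$.** Each cut of $dsc^\circ$ has merge cost at least $\lambda$. We sum (2) over these cuts, using $|F|-1\ge r(F)$ and (F5):
$$\lambda\kappa\le6R+R\log\Big(1+\frac{2T}R\Big)+2R\log\Big(1+\frac TR\Big)\le10Rs.$$
Put $K=10Rs/\lambda$, so that $\kappa\le\min\{K,R\}$. By (F1), (F5) and $\binom{T-1}\kappa\le(eT/\kappa)^\kappa$,
$$g(\kappa+1)-g(1)-\lambda\kappa=\gamma\kappa+\log^*(\kappa+1)+\log\binom{T-1}\kappa\le5R+K\log\Big(1+\frac TK\Big).$$
As $1+T/K\le(T/R)(1+R/K)$, this is at most $5R+Ks+R\log e\le7R+10Rs^2/\lambda$. On the other hand, $g(\kappa^*+1)-g(1)\ge\lambda\kappa^*$. With (1) and (7), this proves the first inequality of the theorem.

The other two follow from $1\le s\le1.5\lambda$, from $\log s\le s$, and from $Rs\le(2T/e)\log e$. □

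### 8.4 Proof of Theorem 2

We first analyze the alternating construction.

**Lemma 4** *There is an absolute constant $c_1\ge1$ such that the following holds for sufficiently large $T$. Let $\sigma$ be an integer with $10\le\sigma\le\lambda$, and put*
$$\xi=\frac{\log\sigma}\sigma+\frac\sigma\lambda,\qquad S=\min\Big\{R,\frac{T-1-R}{2^{\sigma+1}}\Big\}.$$
*If $S\ge\max\{\lambda^2,2R/\lambda\}$, then for some $I$ of size $R$ the loss is at least $S\sigma(1-c_1\xi)$ under every tie-breaking.*

*Proof (Lemma 4)* Put
$$\mu=\lambda+s,\qquad m=\Big\lceil\frac{\mu+3\log\lambda}{\sigma-5}\Big\rceil,\qquad D=m2^\sigma,\qquad q=\Big\lfloor\frac S{\sigma(m+1)}\Big\rfloor.$$
Note that $\lambda<\mu\le2\lambda+1$ and $\frac{\log\lambda}\lambda\le\frac{\log\sigma}\sigma$. For large $T$ we get $m\ge2$ and
$$\sigma(m+1)\le\min\{7\lambda,\ \mu(1+O(\xi))\},\qquad q\sigma(m+1)\ge S\Big(1-\frac7\lambda\Big)\ge\frac R\lambda.\tag{8}$$

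*The instance.* A *period* is a run of size $D$ followed by a *burst* of $m$ runs of size 1. The instance starts with $q\sigma$ periods, followed by $D$ micro bins with no break point between them. This uses $q\sigma(m+1)\le R$ break points. It uses $(q\sigma+1)(D-1)\le2^{\sigma+1}S\le T-1-R$ other boundaries. We label the remaining boundaries in any way that gives $|I|=R$. The $2q\sigma$ boundaries at the ends of the bursts are called *walls*.

A bin of size $b$ inside a burst has $f$-value $\varphi(b)=h(b)+\ell(b-1)+(b-1)\log(b-1)$. We have $\varphi(1)=0$, and (F1) gives
$$\varphi(b+1)-\varphi(b)\le1.77+1.77+\log b+\log e\le\log m+5\qquad(b<m).\tag{9}$$

*Greedy never crosses a wall.* Consider the first merge that does. By Lemma 3, it joins a bin $A$ with $|A|\ge D$ to a bin $B$ of size $b\le m$ inside a burst. It adds $b$ inner break points to $A$, so
$$f(A\cup B)-f(A)\ge b\log D=b(\log m+\sigma).$$

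If $b<m$, then $B$ has a neighbor $C$ in the burst. By (9), $f(B\cup C)-f(C)\le b(\log m+5)$. So $\Delta(B,C)<\Delta(A,B)$, contrary to the greedy choice.

If $b=m$, then (9) gives $\Delta(A,B)\ge m(\sigma-5)\ge\mu+3\log\lambda$. There are $k\ge2q\sigma+1$ bins at this moment. Lemma 2(a) and (8) give
$$d(k)\le\lambda+4+\log\frac{\lambda(m+1)T}{2R}\le\mu+3\log\lambda.$$
So the merge does not lower the score, again a contradiction.

*The output.* By (2), two adjacent bins in a burst have cost at most $6+\log m+m\log e$. For large $T$ we have $m\le\lambda/2$, and this cost is below $\lambda$. By Lemma 3, each burst is therefore one bin of $dsc^{gr}$. So each period consists of exactly two bins.

*A better discretization.* Split the periods into $q$ groups of $\sigma$ consecutive ones, and merge each group into one bin. This removes $2\sigma-1$ cuts per group. Since $dsc^{gr}$ has at most $R$ cuts, Lemmas 2(b) and 3 show that each removal lowers $g$ by at least $\mu-2$.

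A new bin has size at most $2\sigma D$ and fewer than $\sigma(m+1)$ inner break points. By (F2), its $f$-value is at most
$$\lambda+\sigma(m+1)(\log m+\sigma+\log\sigma+4).$$
The bins that it replaces have total $f$-value at least $\sigma(m-1)(\log m-1)$. By (8), the gain per group is thus at least
$$(2\sigma-1)(\mu-2)-\lambda-\sigma(m+1)(\sigma+\log\sigma+5)-2\sigma\log m\ \ge\ \sigma\mu(1-O(\xi)).$$
Also $q\ge S(1-O(\xi))/\mu$ by (8). Take $c_1$ to be at least the sum of these two implied constants. If $c_1\xi<1$, multiplying the two bounds proves the lemma. Otherwise it holds because the loss is nonnegative. □

*Proof (Theorem 2)* If $s\ge14$, then $T-1-R\ge T/2$. In that case every integer $\sigma$ with $10\le\sigma\le s-4$ has $S=R$, and Lemma 4 applies.

(a) For $s<14$ the claim is trivial once $c'\ge14$. For $s\ge14$, take $\sigma=\lfloor s\rfloor-4$. The loss is then at least $R(s-5-c_1\log s-c_1s^2/\lambda)$.

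(b) Fix an integer $\sigma_1\ge10$ such that $c_1\log\sigma\le\sigma/4$ for all $\sigma\ge\sigma_1$.

If $s\ge\sigma_1+4$, take $\sigma=\min\{\lfloor s\rfloor-4,\lfloor\lambda/(4c_1)\rfloor\}$. For large $T$ we have $\sigma\ge\sigma_1$, $c_1\xi\le1/2$ and $\sigma=\Omega(s)$. So the loss is at least $R\sigma/2=\Omega(Rs)$.

If $s<\sigma_1+4$, then $R>2^{-\sigma_1-3}T$. Take $\sigma=\sigma_1$. Since $T-1-R\ge\eta(T-1)$, we have $S\ge2^{-\sigma_1-3}\eta T$. For $T$ large in terms of $\eta$, Lemma 4 applies with $c_1\xi\le1/2$. The loss is $\Omega(\eta T)=\Omega(\eta Rs)$. □

### 8.5 Proof of Theorem 3

*Proof (Theorem 3)* The first claim follows from Theorem 1, Lemma 3 and $L(dsc^{opt})\ge T\lambda$. For the rest we show that, uniformly in $I$,
$$L(dsc^{opt})=T\lambda+R\log\lambda+O(T).\tag{10}$$

For the upper bound, use bins of size $\lceil\lambda\rceil$, the last one possibly smaller. Then $g(k)=O(T)$, and (F2) gives $f(B)\le|B|+3r(B)+r(B)\log\lambda$.

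For the lower bound, every discretization satisfies $L-T\lambda\ge\sum_B[\lambda+r(B)\log r(B)]$. Since $r\log(\lambda/r)\le0.54\lambda$, each summand is at least $(r(B)+1)\log\lambda$ for large $T$. As $\sum_B(r(B)+1)\ge R$, we obtain (10).

For fixed $\delta$, Theorems 1 and 2(b) show that the worst-case loss is $\Theta(T)$. Dividing by (10), with and without the term $T\lambda$, gives both rates. Finally, $s\to\log(2/\delta)$ and $s^2/\lambda\to0$. The statement on limit points thus follows from Theorems 1 and 2(a). □

### 8.6 Proof of Theorem 4

*Proof (Theorem 4)* (a) Consider a cut outside $I$ between bins $A,B$, of sizes $a,b$ and with $r_A,r_B$ inner break points. If $r_A=r_B=0$, merging them lowers the score by Lemmas 1(a) and 2(a). So this case does not occur.

Let $\theta_A=r_A/(a-1)$, with $\theta_A=0$ if $r_A=0$, and define $\theta_B$ likewise. By symmetry assume $\theta_A\le\theta_B$, so that $r_B\ge1$. Move the cut to the nearest inner break point of $B$, at distance $t\le b-1$. By (F4), $f(A)$ rises by less than
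$$h(t)+\gamma+t\theta_A\log e.$$
Since $h$ and $\ell$ are nondecreasing, $f(B)$ falls by at least
$$r_B\log(b-1)-(r_B-1)\log(b-1-t)\ge\log(b-1)+\frac{(r_B-1)t}{b-1}\log e\ge\log t+(t\theta_B-1)\log e.$$
With $u=\log t$, the score thus changes by less than $3+\log^*u-u$. As $\log^*9<5.6$, (F1) shows that this is negative for $u\ge9$. Optimality therefore forces $t<512$.

(b) Split a bin with $r\ge1$ inner break points at a median one, obtaining $A$ and $B$. By optimality and Lemma 2(a), $\Delta(A,B)\le d(k+1)\le2\lambda+4$. By Lemma 1(b), $\Delta(A,B)\ge\lfloor(r-1)/2\rfloor-2$. Hence $r\le4\lambda+14$. □

### 8.7 Proof of Theorem 5

*Proof (Theorem 5)* Lemma 3 covers $R=0$, so let $R\ge1$.

*Correctness.* Read index $u$ after $i$ factors as saying that the last completed bin ends at $v_{i-u}$, or that there is none yet if $u=i$. The two kinds of entries of $H_i$ then skip $v_i$ or close a bin at $v_i$. So entry $[0,0]$ of the unpruned product is the set $X$ of points of admissible discretizations. By Theorem 4, these include all optima.

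The region $\mathrm{conv}(\cdot)+\{0\}\times[0,\infty)$ of a union or Minkowski sum is determined by the regions of its operands. Hence Step 3 yields exactly the lower hull of $X$, which is a subset of $X$.

Extend $g$ piecewise linearly. By Lemma 2(c), the function $(k,y)\mapsto g(k)+y$ is concave, and it is increasing in $y$. Each point of $X$ lies on or above a convex combination of hull vertices. So the minimum over $X$ is attained at a hull vertex.

Each vertex in a product is the sum of two vertices from the two factors. Storing pointers to them allows the trace-back.

*Running time.* In a product of $p$ matrices, all first coordinates lie in $\{0,\dots,p\}$, so each hull has at most $p+1$ vertices. The Minkowski sum of two hulls takes $O(p)$ operations, by merging their edges in order of slope. The hull of a union of $W$ hulls takes $O(Wp)$ operations: keep the lowest point for each first coordinate, then scan from left to right.

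A multiplication covering $p$ factors therefore takes $O(W^3p)$ operations. Step 3 takes $O(W^3M\log M)=O(R\log^4T)$ in total.

The candidates and the prefix counts of $I$ take $O(T)$ operations. After that, each value of $f$ or $d$ takes $O(\lambda)$. So building the matrices and tabulating $g(1),\dots,g(M)$ also stay within the bound. □
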